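# Tight Network Dependence of Decentralized ADMM, EXTRA, Exact Diffusion and Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case linear convergence rates of four classical methods of decentralized learning. The local losses are smooth and strongly convex with condition number $\kappa$, and the network has inverse spectral gap $\chi$. The optimal number of communication rounds per constant-factor error reduction is of order $\sqrt{\kappa\chi}$. For general losses, this order has been established only for methods designed for acceleration, whereas the available guarantees for the classical methods grow at least linearly in $\chi$. It is shown here that the choice of step size accounts for much of this gap. With no change to its recursion, decentralized ADMM attains the optimal order $\sqrt{\kappa\chi}$ for all $\kappa$ and $\chi$. EXTRA and exact diffusion need $\Theta(\kappa+\sqrt{\kappa\chi})$ iterations, which is optimal whenever $\chi\ge\kappa$. Gradient tracking needs $\Theta(\kappa+\chi\sqrt\kappa)$. The matching lower bounds hold on every connected graph (every regular one for ADMM). On poorly connected networks, the optimal asymptotic rate of the first three methods is identified together with its leading constant. The improvement extends to stochastic gradients without loss of linear speedup. The step sizes that achieve these rates are smaller than the customary ones, which overdamp the slow modes of the network.

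## I. Introduction

In decentralized learning, $N$ agents minimize the average of their private losses by exchanging vectors with their neighbors in a graph. Four methods underlie much of the literature:

- the decentralized alternating direction method of multipliers (ADMM) [2];
- EXTRA [3];
- exact diffusion [4], also known as NIDS [5] and, with stochastic gradients, as D² [6];
- gradient tracking [7]–[9].

Each has a single tuning parameter and converges linearly on smooth, strongly convex losses. Its speed is measured by the *time constant*, the number of iterations per constant-factor reduction of the error.

Scaman *et al.* [10] proved that black-box decentralized methods need $\Omega(\sqrt{\kappa\chi}\log(1/\varepsilon))$ communication rounds in the worst case to reach accuracy $\varepsilon$. Here $\kappa$ is the condition number of the losses and $\chi$ is the inverse spectral gap of the network. This bound is attained by methods that use Nesterov momentum or Chebyshev gossip [10]–[12].

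The guarantees for the four classical methods have been sharpened repeatedly [2], [5], [13]–[17], but all remain at least linear in $\chi$ (Table I). On a ring, this is the difference between $N$ and $N^2$ rounds. To the best of the author's knowledge, it has remained open whether these guarantees describe the methods or only their analyses.

**Table I. Time constants under the best constant step size.**

| Method | Earlier bounds | This paper |
|---|---|---|
| ADMM | $O(\chi+\kappa\sqrt\chi)$ [2] | $O(\sqrt{\kappa\chi})$, tight on regular graphs |
| EXTRA | $O(\kappa+\chi)$ [13] | $\Theta(\kappa+\sqrt{\kappa\chi})$ |
| Exact diffusion | $O(\kappa+\chi)$ [5], [14], [15] | $\Theta(\kappa+\sqrt{\kappa\chi})$ |
| Gradient tracking | $O(\kappa+\chi^2)$ [14], [15]; $\tilde O(\kappa\chi)$ [16] | $\Theta(\kappa+\chi\sqrt\kappa)$ |

The starting point is a calculation of Akiyama and Slavakis [1] in distributed reinforcement learning. They average Q-functions and covariance matrices by a second-order recursion and optimize its learning rate. The optimum is $\sqrt{2/\chi}-1/\chi$, where the two characteristic roots of the slowest network mode coincide, and the resulting rate is $1-1/\sqrt{2\chi}$. Their recursion is EXTRA for losses whose Hessians all equal the identity. In that special case, therefore, the step size acts as a friction coefficient, and critical damping gives a square-root speedup. The present work carries this idea to heterogeneous, non-quadratic losses.

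Related speedups are known for particular quadratic problems. Examples are averaging by ADMM [18], [19], ADMM on a ring with equal Hessians [20], and successive overrelaxation for linear saddle-point systems [21]. Those results come from explicit diagonalization, which is not available here. Its place is taken by a perturbed energy, a device that is classical for damped waves [22] and in hypocoercivity [23]. Qu and Li [24] used a cross term of this kind for continuous-time primal-dual dynamics, but their rate retains the squared condition number of the constraint matrix. The cross term below is weighted by a pseudoinverse, which removes that loss.

**Contributions.**

1. **(Tight rates)** One inequality gives global, non-asymptotic rates for all four methods. Matching lower bounds determine the rate, up to an absolute constant, as a function of the step size (Theorem 4).
2. **(Sharp constant)** For EXTRA, exact diffusion and ADMM on regular graphs, an explicit step size is optimal to first order when $\chi\gg\kappa$. For EXTRA with identity Hessians it reduces to the learning rate of [1] (Theorem 5).
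3. **(Stochastic gradients)** The improved terms carry over to stochastic gradients, together with linear speedup in $N$ (Theorem 6).
4. **(Role of the assumptions)** Knowledge of the spectral gap is unnecessary. Strong convexity of the individual losses, however, cannot be replaced by that of their average (Proposition 7).

Section II fixes the setting, and Section III writes the four methods in a common form. Section IV states the results, Section V evaluates them on an example, and Section VI concludes. Proofs are given in the appendix.

## II. Decentralized Learning

### A. Preliminaries and notation

The agents $n=1,\dots,N$ seek the minimizer $x_*$ of
$$f(x):=\frac1N\sum_{n=1}^N f_n(x),\qquad x\in\mathbb R^d .$$
Their estimates $x^{(n)}$ form the rows of $\mathbf x\in\mathbb R^{N\times d}$. The matrix $\nabla F(\mathbf x)$ has rows $\nabla f_n(x^{(n)})$, and every row of $\mathbf x_*$ equals $x_*$.

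Inner products and norms of such matrices are the Frobenius ones, and $\|\mathbf x\|_{\mathbf B}^2:=\langle\mathbf x,\mathbf B\mathbf x\rangle$ for $\mathbf B\succeq0$. The symbol $\dagger$ denotes the pseudoinverse, and $\boldsymbol\Pi:=\mathbf I-\mathbf 1\mathbf 1^\top/N$.

The graph has adjacency matrix $\mathbf A=[a_{nn'}]$, with positive weights on its edges. Its diagonal degree matrix $\boldsymbol\Delta$ has extreme entries $\Delta_{\min}$ and $\Delta_{\max}$, and the graph is *regular* if they are equal. The Laplacian $\boldsymbol\Delta-\mathbf A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N=0$.

### B. General assumptions

**Assumptions 1.**

**(i) (Graph)** The graph is undirected and connected, and $N\ge2$.

**(ii) (Losses)** Every $f_n$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa:=L/\mu$.

**(iii) (Mixing)** The gradient methods use a symmetric matrix $\mathbf W$ whose off-diagonal entries are supported on the edges. It satisfies $\mathbf W\mathbf 1=\mathbf 1$ and has spectrum in $(-1,1]$. Its second largest eigenvalue is $1-1/\chi$, with $2\le\chi<\infty$. For gradient tracking, $\mathbf W\succ0$. For ADMM, $\chi:=\lambda_1/\lambda_{N-1}$.

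**(iv) (Initialization)** All agents start from the same point $x_0$.

The two definitions of $\chi$ agree for $\mathbf W=\mathbf I-(\boldsymbol\Delta-\mathbf A)/\lambda_1$. The conditions $\chi\ge2$ and $\mathbf W\succ0$ can be enforced by averaging $\mathbf W$ with $\mathbf I$, which changes $\chi$ by a constant factor. The initial error is measured by
$$R^2:=\|x_0-x_*\|^2+\frac{\zeta^2}{\mu L},\qquad \zeta^2:=\frac1N\sum_n\|\nabla f_n(x_*)\|^2 .$$
Neither quantity depends on the network.

## III. The Classical Methods in a Common Form

Let $\tilde{\mathbf W}:=(\mathbf I+\mathbf W)/2$ and $\mathbf g_k:=\nabla F(\mathbf x_k)$. With step size $\eta>0$, EXTRA, exact diffusion and gradient tracking are, respectively,
$$\begin{aligned}
\mathbf x_{k+1}&=\tilde{\mathbf W}(2\mathbf x_k-\mathbf x_{k-1})-\eta(\mathbf g_k-\mathbf g_{k-1}),\\
\mathbf x_{k+1}&=\tilde{\mathbf W}\big(2\mathbf x_k-\mathbf x_{k-1}-\eta(\mathbf g_k-\mathbf g_{k-1})\big),\\
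\mathbf x_{k+1}&=2\mathbf W\mathbf x_k-\mathbf W^2\mathbf x_{k-1}-\eta\mathbf W^j(\mathbf g_k-\mathbf g_{k-1}).
\end{aligned}\tag{1}$$
The exponent $j\in\{0,1,2\}$ covers the usual variants of gradient tracking. These three methods will be called *explicit*. Decentralized ADMM with penalty $c>0$ is
$$\begin{aligned}
x_{k+1}^{(n)}&=\arg\min_x\Big\{f_n(x)+\langle\alpha_k^{(n)},x\rangle+c\sum_{n'}a_{nn'}\big\|x-\tfrac12(x_k^{(n)}+x_k^{(n')})\big\|^2\Big\},\\
\boldsymbol\alpha_{k+1}&=\boldsymbol\alpha_k+c(\boldsymbol\Delta-\mathbf A)\mathbf x_{k+1},\qquad\boldsymbol\alpha_0=\mathbf 0 .
\end{aligned}\tag{2}$$
Its step size is defined as $\eta:=1/(2c\Delta_{\max})$.

In the spirit of the unified frameworks of [14], [15], all four methods are instances of
$$\begin{aligned}
\mathbf M(\mathbf x_{k+1}-\mathbf x_k)+\mathbf D\mathbf x_{k+1}+\mathbf y_{k+1}&=-\eta\,\mathbf g_k,\\
\mathbf y_{k+1}&=\mathbf y_k+\mathbf K\mathbf x_{k+1}.
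\end{aligned}\tag{3}$$
Here $\mathbf g_k=\nabla F(\mathbf x_{k+\iota})$, with $\iota=0$ for the explicit methods and $\iota=1$ for ADMM. Table II lists the matrices, together with the smallest positive eigenvalue $b$ of $\mathbf K$.

Throughout, $\mathbf y_0=\mathbf 0$. The other first steps found in the literature correspond to other $\mathbf y_0$ with $\mathbf 1^\top\mathbf y_0=0$, and they change only the initial energy in the upper bounds.

**Table II. The matrices in (3).**

| Method | $\mathbf M$ | $\mathbf D$ | $\mathbf K$ | $b$ |
|---|---|---|---|---|
| EXTRA | $\tilde{\mathbf W}$ | $\mathbf 0$ | $\mathbf I-\tilde{\mathbf W}$ | $1/(2\chi)$ |
| Exact diffusion | $\mathbf I$ | $\mathbf 0$ | $\tilde{\mathbf W}^{-1}-\mathbf I$ | $1/(2\chi-1)$ |
| Gradient tracking | $\mathbf W^{2-j}$ | $2\mathbf W^{1-j}(\mathbf I-\mathbf W)$ | $\mathbf W^{-j}(\mathbf I-\mathbf W)^2$ | in $[\chi^{-2},4\chi^{-2}]$ |
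| ADMM | $\frac{\boldsymbol\Delta+\mathbf A}{2\Delta_{\max}}$ | $\mathbf 0$ | $\frac{\boldsymbol\Delta-\mathbf A}{2\Delta_{\max}}$ | in $[1/(2\chi),1/\chi]$ |

Set $\mathbf J:=\mathbf M+\mathbf D+\mathbf K$ and $\mathbf S:=\mathbf K+2\mathbf D$. Let $\nu:=1$ for the explicit methods and $\nu:=\Delta_{\min}/\Delta_{\max}$ for ADMM.

**Lemma 2.** With the matrices of Table II, recursion (3) reproduces (1) and (2), and $b$ is as listed. Moreover, the following hold.

**(i)** $0\preceq\mathbf M\preceq\mathbf I$, $\mathbf D\succeq0$, $\mathbf D\mathbf 1=0$, $\mathbf K\succeq0$, $\ker\mathbf K=\operatorname{span}(\mathbf 1)$, $b\le1$, $\mathbf D\mathbf K^\dagger\mathbf D\preceq4\mathbf I$, and $\mathbf J\succeq\nu\mathbf I$.

**(ii)** For the explicit methods, and for ADMM on a regular graph, the matrices $\mathbf M,\mathbf D,\mathbf K$ commute, $\mathbf M\mathbf 1=\mathbf 1$, and $\nu=1$.

**(iii)** For the explicit methods, $\mathbf S\succeq\boldsymbol\Pi/(2\chi)$.

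*Proof:* See the appendix.

## IV. Acceleration by Step-Size Selection

### A. Challenges beyond average consensus

As motivation, let $\mathbf D=\mathbf 0$ and let all Hessians equal $h\mathbf I$. The slowest network mode of (3) then resembles the oscillator $\ddot a+\eta h\,\dot a+b\,a=0$. Its decay rate is of order $\min\{\eta h,\,b/(\eta h)\}$, so too much friction is as harmful as too little. Taking the worst $h\in[\mu,L]$ in each term suggests the rate
$$r(\eta):=\min\Big\{\eta\mu,\ \frac{b}{\eta L}\Big\}\ \le\ \sqrt{b/\kappa}.\tag{4}$$
Two obstacles separate this suggestion from a proof.

**Challenges 3.**

**(i) (No modal decomposition)** The Hessians differ across agents and change along the trajectory. They do not commute with the network matrices, so the modes are coupled.

**(ii) (No accelerated one-step decrease)** The usual primal-dual energy is nearly constant at the turning points of an oscillation. There, one step reduces it only by a fraction of order $b$. A step-by-step bound on this energy therefore cannot give a time constant below the order of $1/b$.

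### B. A perturbed energy

Define the errors $\mathbf e_k:=\mathbf x_k-\mathbf x_*$ and $\mathbf w_k:=\mathbf y_k+\eta\nabla F(\mathbf x_*)$, and let
$$\mathcal E_k:=\|\mathbf e_k\|^2_{\mathbf M+\mathbf S/2}+\|\mathbf w_k\|^2_{\mathbf K^\dagger},\qquad
\Psi_k:=\langle\mathbf M\mathbf e_k,\mathbf K^\dagger\mathbf w_k\rangle,\qquad
V_k:=\mathcal E_k+\frac{r(\eta)}{48}\Psi_k .\tag{5}$$
The cross term $\Psi_k$ decreases when the energy is concentrated in $\mathbf w_k$, which resolves Challenge 3(ii). Its increments can be bounded by strong monotonicity and cocoercivity of the gradient alone, which resolves Challenge 3(i).

A step size is called *admissible* if $\eta>0$ for ADMM, and if $0<\eta\le1/(8L)$ for the explicit methods. Among admissible step sizes, (4) is maximized by
$$\eta_\circ:=\sqrt{\frac b{\mu L}}\ \ \text{(ADMM)},\qquad
\eta_\circ:=\min\Big\{\frac1{8L},\sqrt{\frac b{\mu L}}\Big\}\ \ \text{(explicit methods)}.$$

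### C. Performance analysis

Fix a method and a network. Its worst-case rate is
$$\varrho(\eta):=\sup\ \limsup_{k\to\infty}\|\mathbf x_k-\mathbf x_*\|^{1/k},$$
where the supremum runs over all $d$, all $x_0$, and all losses that satisfy Assumption 1(ii). Its best time constant is $\mathcal T:=1/\sup_{\eta>0}(1-\varrho(\eta))$.

The following theorem is the main result. Inserting the values of $b$ from Table II gives Table I.

**Theorem 4.** Under Assumptions 1, the following hold.

**(i)** For every admissible $\eta$ and every $k\ge0$,
$$\frac1N\|\mathbf x_k-\mathbf x_*\|^2\le\frac3\nu\Big(1-\frac{r(\eta)}{100}\Big)^k\Big(\|x_0-x_*\|^2+\frac{\eta^2\zeta^2}{b}\Big).$$

**(ii)** With $\eta=\eta_\circ$, one has $\frac1N\|\mathbf x_k-\mathbf x_*\|^2\le\varepsilon R^2$ as soon as
$$k\ge100\ln\frac{3}{\nu\varepsilon}\cdot\begin{cases}\sqrt{\kappa/b}&\text{for ADMM},\\ \max\{8\kappa,\sqrt{\kappa/b}\}&\text{for the explicit methods}.\end{cases}$$

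**(iii)** Consider an explicit method on any graph, or ADMM on a regular graph. Then
$$\frac{r(\eta)}{200}\le1-\varrho(\eta)\le2r(\eta).$$
The left inequality holds for admissible $\eta$, and the right one for all $\eta>0$. Moreover, with absolute constants, $\mathcal T=\Theta(\sqrt{\kappa/b})$ for ADMM and $\mathcal T=\Theta(\kappa+\sqrt{\kappa/b})$ for the explicit methods.

*Proof:* See the appendix.

ADMM, EXTRA and exact diffusion use one communication round per iteration. Hence ADMM matches the lower bound of [10] for all $\kappa$ and $\chi$, and the other two match it for $\chi\ge\kappa$. Part (iii) also explains the earlier bounds. For the customary $\eta\asymp1/L$, the time constant really is at least of order $\kappa+1/b$.

Theorem 4 also completes a result on local training. Decentralized Scaffnew [25] is known to be communication-optimal for $\chi\le\kappa$. When it communicates at every iteration, it is exact diffusion. It is therefore communication-optimal in the remaining regime $\chi>\kappa$ as well.

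The constants in Theorem 4 have not been optimized. The next result gives the true leading constant of the asymptotic rate. Let $\varrho_2(\eta)$ be defined as $\varrho(\eta)$, but over losses whose gradients are differentiable at $x_*$.

**Theorem 5.** Consider EXTRA, exact diffusion, or ADMM on a regular graph, under Assumptions 1 and $\kappa b\le1/256$. Define
$$s:=\sqrt{\frac b{2\kappa-1}},\qquad\eta_*:=\frac{2s(1-s)}{\mu}.$$
Then
$$(1-3s)\,s\ \le\ 1-\varrho_2(\eta_*)\ \le\ \sup_{\eta>0}\big(1-\varrho_2(\eta)\big)\ \le\ \big(1+13\sqrt{\kappa b}\big)\,s .$$

*Proof:* See the appendix.

For EXTRA with $\mu=L=1$, this step size is $\eta_*=\sqrt{2/\chi}-1/\chi$, which is exactly the learning rate of [1].

Next, let an explicit method use $\mathbf g_k=\nabla F(\mathbf x_k)+\boldsymbol\xi_k$. Given the past, the rows of $\boldsymbol\xi_k$ are assumed independent, with mean zero and expected squared norm at most $\sigma^2$.

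**Theorem 6.** Under Assumptions 1, let $\eta\le\eta_\circ$, $\theta:=1-\eta\mu/100$, and $T\ge100/(\eta\mu)$. Let $\hat x^{(n)}$ be the average of $x_0^{(n)},\dots,x_{T-1}^{(n)}$ with weights proportional to $\theta^{-k}$. Then
$$\frac1N\sum_n\mathbb Ef(\hat x^{(n)})-f(x_*)\le\mu\chi R^2\theta^T+\frac{\eta\sigma^2}N+180\,\eta^2L\chi\sigma^2 .$$
In particular, accuracy $\varepsilon\le\mu R^2$ is reached with
$$T=O\Big(\Big[\frac{\sigma^2}{\mu N\varepsilon}+\frac{\sigma\sqrt{L\chi}}{\mu\sqrt\varepsilon}+\kappa+\sqrt{\frac\kappa b}\,\Big]\ln\frac{3\chi\mu R^2}{\varepsilon}\Big).$$

*Proof:* See the appendix.

The two noise terms have the form known from [16], [26]. The noise-free term is of order $\kappa\chi$ in those works, and $\kappa+\chi$ for exact diffusion in [27]. It now becomes $\kappa+\sqrt{\kappa\chi}$ for EXTRA and D², and $\kappa+\chi\sqrt\kappa$ for gradient tracking. Methods that combine momentum with accelerated gossip have stronger stochastic guarantees [28], [29]; Theorem 6 concerns the unmodified recursions.

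The step sizes $\eta_\circ$ and $\eta_*$ depend on the network, and all results so far use curvature at every node. The last statement shows that only the second requirement is essential.

**Proposition 7.** Consider EXTRA or exact diffusion with exact gradients.

**(i) (Unknown spectral gap)** Let Assumptions 1 hold and let $\varepsilon\in(0,1)$. Run (3) in stages $i=0,1,\dots$. Stage $i$ uses $\eta_i:=2^{-i}/(8L)$ for $\lceil800\kappa2^i\ln(3\cdot4^i/\varepsilon)\rceil$ iterations, after which $\mathbf y$ is halved. Then $\frac1N\|\mathbf x_k-\mathbf x_*\|^2\le\varepsilon R^2$ for all $k\ge k_0$, where
$$k_0=O\big((\kappa+\sqrt{\kappa\chi})\ln(3\chi/\varepsilon)\big).$$

**(ii) (Local curvature is needed)** There are networks with arbitrarily large $\chi$, and convex $L$-smooth losses whose average is $(L/3)$-strongly convex, such that $\limsup_k\|\mathbf x_k-\mathbf x_*\|^{1/k}\ge1-1/\chi$ for every constant $\eta>0$.

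*Proof:* See the appendix.

## V. Numerical Illustration

The following figures are evaluations of the proved bounds; no simulation is involved. Consider EXTRA on an unweighted ring with $N=1000$, $\mathbf W=\mathbf I-(\boldsymbol\Delta-\mathbf A)/4$, and $\kappa=13$. Then $\chi\approx1.01\times10^5$.

- With the customary $\eta=1/(2L)$, the quadratic losses in the proof of Theorem 4(iii) have a time constant above $50{,}000$.
- With $\eta_*\approx0.0115/L$, Theorem 5 bounds the asymptotic time constant by $2{,}260$ for all twice differentiable losses.
- No constant step size has a worst-case time constant below $2{,}030$.

Thus a step size about forty times smaller makes the worst case more than twenty times faster.

## VI. Conclusions

The critical damping observed in [1] for average consensus was extended to heterogeneous, non-quadratic losses. This determined the worst-case rates of EXTRA, exact diffusion and gradient tracking on every graph, and showed that decentralized ADMM attains the optimal order of communication. The comparison with accelerated methods concerns communication only, since those of [11], [12] need fewer gradient evaluations. Two questions are not settled here: the leading constant for gradient tracking, and a graph-by-graph lower bound for ADMM on irregular graphs.

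## Appendix

### Proof of Lemma 2

Subtracting two consecutive instances of (3) gives, for $k\ge1$,
$$\mathbf J\mathbf x_{k+1}=(2\mathbf M+\mathbf D)\mathbf x_k-\mathbf M\mathbf x_{k-1}-\eta(\mathbf g_k-\mathbf g_{k-1}).\tag{6}$$
For the three explicit methods, $\mathbf J$ equals $\mathbf I$, $\tilde{\mathbf W}^{-1}$ and $\mathbf W^{-j}$, respectively. Hence $\mathbf J\succeq\mathbf I$, and (6) is (1).

All their matrices are functions of $\mathbf W$, and $\mathbf K$ is a decreasing function of $\mathbf W$. This gives the values of $b$ and part (ii). For gradient tracking, $\mathbf D\mathbf K^\dagger\mathbf D=4\mathbf W^{2-j}\boldsymbol\Pi\preceq4\mathbf I$. The other claims of (i) are read off Table II. The three matrices $\mathbf S$ are
$$\tfrac12(\mathbf I-\mathbf W),\qquad(\mathbf I-\mathbf W)(\mathbf I+\mathbf W)^{-1},\qquad\mathbf W^{-j}(\mathbf I-\mathbf W)(\mathbf I+3\mathbf W).$$
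Each dominates $\frac12(\mathbf I-\mathbf W)$, which proves (iii).

For ADMM, the optimality condition in (2) reads
$$\nabla F(\mathbf x_{k+1})+\boldsymbol\alpha_{k+1}+c(\boldsymbol\Delta+\mathbf A)(\mathbf x_{k+1}-\mathbf x_k)=\mathbf 0 .$$
This is (3) with $\mathbf y_k=\eta\boldsymbol\alpha_k$. The remaining claims follow from $0\preceq\boldsymbol\Delta\pm\mathbf A\preceq2\Delta_{\max}\mathbf I$, from $\Delta_{\max}\le\lambda_1\le2\Delta_{\max}$, and from $\mathbf J=\boldsymbol\Delta/\Delta_{\max}$. ∎

### The decay inequality

The next lemma underlies all the upper bounds. The symbol $\mathbb E_k$ denotes expectation given the past. For exact gradients, and in particular for ADMM, $\boldsymbol\xi_k=\mathbf 0$ and $\sigma=0$.

**Lemma 8.** Let $\eta$ be admissible and let $r=r(\eta)$. From any state with $\mathbf 1^\top\mathbf y_k=0$, the quantities in (5) satisfy:

**(i)** $|V_k-\mathcal E_k|\le\mathcal E_k/96$;

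**(ii)** $\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k+2\eta^2N\sigma^2$;

**(iii)** $\mathbb E_kV_{k+1}\le(1-\frac r{100})V_k-\frac1{10}\|\mathbf e_k\|_{\mathbf S}^2+3\eta^2N\sigma^2$.

*Proof:* Drop the index $k$, mark index $k+1$ by $+$, and put $\boldsymbol\delta:=\mathbf e^+-\mathbf e$. Define
$$\mathbf u:=\nabla F(\mathbf x_{k+\iota})-\nabla F(\mathbf x_*),\qquad q:=\eta\langle\mathbf u,\mathbf e_{k+\iota}\rangle .$$
Strong convexity and cocoercivity of the gradient give
$$\eta\mu\|\mathbf e_{k+\iota}\|^2\le q,\qquad\eta\|\mathbf u\|^2\le Lq .\tag{7}$$
Since $\mathbf D\mathbf x_*=\mathbf K\mathbf x_*=\mathbf 0$, recursion (3) becomes
$$\mathbf M\boldsymbol\delta+\mathbf D\mathbf e^++\mathbf w^+=-\eta(\mathbf u+\boldsymbol\xi),\qquad\mathbf w^+=\mathbf w+\mathbf K\mathbf e^+ .\tag{8}$$
Because $\mathbf 1^\top\nabla F(\mathbf x_*)=0$, both $\mathbf w$ and $\mathbf w^+$ lie in the range of $\mathbf K$. For the explicit methods, (8) also gives
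$$\mathbf e^+=\mathbb E_k\mathbf e^+-\eta\mathbf J^{-1}\boldsymbol\xi,\qquad\mathbf J\succeq\mathbf I.\tag{9}$$

*Step 1: Size of the cross term.* Since $\mathbf M^2\preceq\mathbf M$,
$$|\Psi|\le b^{-1/2}\|\mathbf e\|_{\mathbf M}\|\mathbf w\|_{\mathbf K^\dagger}\le\frac{\mathcal E}{2\sqrt b}.$$
By (4), $r\le\sqrt b\le1$, and (i) follows.

*Step 2: Energy balance.* Take the inner product of the first equation of (8) with $2\mathbf e^+$, and use
$$2\langle\mathbf M\boldsymbol\delta,\mathbf e^+\rangle=\|\mathbf e^+\|_{\mathbf M}^2-\|\mathbf e\|_{\mathbf M}^2+\|\boldsymbol\delta\|_{\mathbf M}^2,\qquad
2\langle\mathbf w^+,\mathbf e^+\rangle=\|\mathbf w^+\|^2_{\mathbf K^\dagger}-\|\mathbf w\|^2_{\mathbf K^\dagger}+\|\mathbf e^+\|^2_{\mathbf K}.$$
The result is the identity
$$\mathcal E^+-\mathcal E=-\mathcal P-2\eta\langle\mathbf u+\boldsymbol\xi,\mathbf e^+\rangle,\qquad
\mathcal P:=\|\boldsymbol\delta\|_{\mathbf M}^2+\tfrac12\|\mathbf e\|_{\mathbf S}^2+\tfrac12\|\mathbf e^+\|_{\mathbf S}^2 .$$
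For ADMM, the right-hand side equals $-\mathcal P-2q$. For the explicit methods,
$$\mathcal P\ge\|\boldsymbol\delta\|^2_{\mathbf M+\mathbf S/4}\ge\tfrac14\|\boldsymbol\delta\|^2_{\mathbf J}\ge\tfrac14\|\boldsymbol\delta\|^2 .\tag{10}$$
By (7), (10) and $\eta L\le1/8$,
$$-2\eta\langle\mathbf u,\mathbf e^+\rangle\le-2q+8\eta^2\|\mathbf u\|^2+\tfrac18\|\boldsymbol\delta\|^2\le-q+\tfrac12\mathcal P .$$
By (9), $-2\eta\,\mathbb E_k\langle\boldsymbol\xi,\mathbf e^+\rangle\le2\eta^2N\sigma^2$. Thus, for all four methods,
$$\mathbb E_k\mathcal E^+-\mathcal E\le-\tfrac12\mathbb E_k(q+\mathcal P)+2\eta^2N\sigma^2 ,\tag{11}$$
which proves (ii).

*Step 3: Dissipation controls the primal error.* Put $Z:=(q+\mathcal P)/r$. Then
$$\|\mathbf e\|^2_{\mathbf M}\le2Z,\qquad\|\mathbf e^+\|^2\le2Z .\tag{12}$$
For ADMM, (7) gives $\|\mathbf e^+\|^2\le q/r$. Hence $\|\mathbf e\|_{\mathbf M}^2\le2\|\mathbf e^+\|^2+2\|\boldsymbol\delta\|^2_{\mathbf M}\le2q/r+2\mathcal P\le2Z$.

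For the explicit methods, (7) gives $\|\mathbf e\|^2\le q/r$. Then (10) gives $\|\mathbf e^+\|^2\le2q/r+8\mathcal P$. This is at most $2Z$, because $r\le\eta\mu\le1/8$.

*Step 4: The cross term controls the dual error.* By (8) and $\mathbf K^\dagger\mathbf K=\boldsymbol\Pi$,
$$\begin{aligned}
\Psi^+-\Psi&=\langle\mathbf M\boldsymbol\delta,\mathbf K^\dagger\mathbf w^+\rangle+\langle\mathbf M\mathbf e,\boldsymbol\Pi\mathbf e^+\rangle\\
&=-\|\mathbf w^+\|^2_{\mathbf K^\dagger}-\langle\mathbf D\mathbf e^++\eta\mathbf u+\eta\boldsymbol\xi,\mathbf K^\dagger\mathbf w^+\rangle+\langle\mathbf M\mathbf e,\boldsymbol\Pi\mathbf e^+\rangle .
\end{aligned}$$
Young's inequality, Lemma 2(i), (7), (9) and (12) bound the four remaining terms:
$$\begin{aligned}
|\langle\mathbf D\mathbf e^+,\mathbf K^\dagger\mathbf w^+\rangle|&\le\tfrac14\|\mathbf w^+\|^2_{\mathbf K^\dagger}+4\|\mathbf e^+\|^2\le\tfrac14\|\mathbf w^+\|^2_{\mathbf K^\dagger}+8Z,\\
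\eta|\langle\mathbf u,\mathbf K^\dagger\mathbf w^+\rangle|&\le\tfrac14\|\mathbf w^+\|^2_{\mathbf K^\dagger}+\eta^2\|\mathbf u\|^2/b\le\tfrac14\|\mathbf w^+\|^2_{\mathbf K^\dagger}+q/r,\\
-\eta\,\mathbb E_k\langle\boldsymbol\xi,\mathbf K^\dagger\mathbf w^+\rangle&=\eta^2\,\mathbb E_k\langle\boldsymbol\xi,\boldsymbol\Pi\mathbf J^{-1}\boldsymbol\xi\rangle\le\eta^2N\sigma^2,\\
\langle\mathbf M\mathbf e,\boldsymbol\Pi\mathbf e^+\rangle&\le\|\mathbf e\|_{\mathbf M}\|\mathbf e^+\|\le2Z .
\end{aligned}$$
The second line uses $r\le b/(\eta L)$. In addition, (12) gives $\mathcal E^+\le2Z+\mathcal P+\|\mathbf w^+\|^2_{\mathbf K^\dagger}$. Combining these bounds with $q/r+\mathcal P/2\le Z$ yields
$$\mathbb E_k\Psi^+-\Psi\le-\tfrac12\mathbb E_k\mathcal E^++12\,\mathbb E_kZ+\eta^2N\sigma^2 .\tag{13}$$

*Step 5: Conclusion.* Add $r/48$ times (13) to (11), and use $\mathcal E^+\ge\frac{96}{97}V^+$ from (i):
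$$\Big(1+\frac r{97}\Big)\mathbb E_kV^+\le V-\tfrac14\mathbb E_k(q+\mathcal P)+3\eta^2N\sigma^2 .$$
Here $q\ge0$ and $\mathcal P\ge\frac12\|\mathbf e\|_{\mathbf S}^2$. Since $r\le1$, one has $\frac45\le(1+r/97)^{-1}\le1-r/100$. This proves (iii). ∎

### Proof of Theorem 4

*Upper bounds.* The condition $\mathbf 1^\top\mathbf y_k=0$ is preserved by (3). Lemma 8 with $\sigma=0$ gives
$$\mathcal E_k\le\tfrac{97}{95}\Big(1-\frac{r(\eta)}{100}\Big)^k\mathcal E_0 .\tag{14}$$
Since $\mathbf M+\mathbf S/2\succeq\mathbf J/2$, one has $\|\mathbf e_k\|^2\le2\mathcal E_k/\nu$. Since $\mathbf S\mathbf e_0=\mathbf 0$ and $\mathbf w_0=\eta\nabla F(\mathbf x_*)$,
$$\mathcal E_0\le N\big(\|x_0-x_*\|^2+\eta^2\zeta^2/b\big).\tag{15}$$
This proves (i) and the left inequality of (iii).

For $\eta\le\eta_\circ$, one has $\eta^2/b\le1/(\mu L)$. Thus $r(\eta)=\eta\mu$ and $\mathcal E_0\le NR^2$, and (ii) follows.

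*Lower bounds.* Two families of scalar quadratics are used, with $h\in\{\mu,L\}$. Both rely on Lemma 2(ii).

First, let $f_n(x)=hx^2/2$ and $x_0=1$. Every agent then holds $(1-\eta h)^k$ under the explicit methods, and $(1+\eta h)^{-k}$ under ADMM. Hence $1-\varrho(\eta)\le\eta\mu$. For the explicit methods, also $\varrho(\eta)\ge1$ whenever $\eta\ge2/L$.

Second, choose a common unit eigenvector $\mathbf v\perp\mathbf 1$ with $\mathbf K\mathbf v=b\mathbf v$, $\mathbf M\mathbf v=m\mathbf v$ and $\mathbf D\mathbf v=\omega\mathbf v$. Let $f_n(x)=hx^2/2+v_nx$ and $x_0=0$, so that $x_*=0$. Then $\mathbf x_k=a_k\mathbf v$, with $a_0=0$ and $a_1\ne0$. By (6), $(a_k)$ obeys a second-order recursion with characteristic polynomial
$$p_h(z)=m(z-1)^2+\omega z(z-1)+bz^2+\eta h(z-1)z^\iota .\tag{16}$$
Its leading coefficient is positive. If $z_1,z_2$ are its roots, then
$$\sum_ka_kt^k=\frac{a_1t}{(1-z_1t)(1-z_2t)} .$$
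No pole cancels, so $\limsup_k|a_k|^{1/k}=\max_i|z_i|$. For $h=L$,
$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{p_L'(1)}{p_L(1)}=\frac{\omega+2b+\eta L}{b}\ge\frac{\eta L}b .$$
Some root therefore satisfies $|1-z_i|\le2b/(\eta L)$, and so $1-\varrho(\eta)\le2b/(\eta L)$.

The two families together give $1-\varrho(\eta)\le2r(\eta)\le2\sqrt{b/\kappa}$. For the explicit methods, the restriction $\eta<2/L$ also gives $1-\varrho(\eta)\le2/\kappa$. Comparison with $1-\varrho(\eta_\circ)\ge\eta_\circ\mu/200$ proves the claims on $\mathcal T$. ∎

### Proof of Theorem 5

For the three methods considered, $\mathbf D=\mathbf 0$ and $\mathbf M+\mathbf K\succeq\mathbf I$.

*No step size does better.* The losses in the preceding proof are quadratic, so their bounds apply to $\varrho_2$. Fix $\eta$ and suppose that $t:=1-\varrho_2(\eta)>0$. Then $t\le2\sqrt{b/\kappa}<1$, and all roots of $p_\mu$ and $p_L$ have modulus at most $1-t$.

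Since $m+b\ge1$, the product of the roots of $p_h$ satisfies
$$z_1z_2=1-\frac{b+\eta h}{m+b+\iota\eta h}\ge1-b-\eta h .\tag{17}$$
For $h=\mu$, this gives $\eta\mu\ge2t-t^2-b$.

The polynomial $p_L$ has no real root above $1-t$, so $p_L(1-t)\ge0$. Therefore,
$$t^2+b\ge\eta Lt(1-t)\ge\kappa t(1-t)(2t-t^2-b)\ge2\kappa t^2-3\kappa t^3-\kappa tb .$$
Inserting $t\le2\sqrt{b/\kappa}$ into the last two terms gives $(2\kappa-1)t^2\le b(1+26\sqrt{\kappa b})$. Hence $t\le(1+13\sqrt{\kappa b})s$.

*The step size $\eta_*$ attains the rate.* Put $\tau:=s(1-s)\le1/4$ and $\eta=\eta_*$. Then $\eta\mu=2\tau$ and $\eta L=2\kappa\tau\le2\sqrt{\kappa b}\le1/8$. By (14), $(\mathbf e_k,\mathbf w_k)\to0$.

Let $\mathbf H$ be the block-diagonal Hessian at $\mathbf x_*$, so that $\mu\mathbf I\preceq\mathbf H\preceq L\mathbf I$. The network matrices are now viewed as operators on the same $Nd$-dimensional space. The map (8) on $\{(\mathbf e,\mathbf w):\mathbf 1^\top\mathbf w=0\}$ is differentiable at the origin, and its derivative is (8) with $\mathbf u=\mathbf H\mathbf e_{k+\iota}$. For ADMM, this uses $\|\mathbf e^+\|\le\|\mathbf M\mathbf e-\mathbf w\|$, which follows from (8) and monotonicity of the gradient.

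By Ostrowski's theorem [30, Sec. 10.1], iterates that converge to a fixed point at which the map is differentiable have root rate at most the spectral radius of the derivative, provided this radius is below one. It remains to bound that radius.

The value $1$ is not an eigenvalue. Indeed, it would require $\mathbf K\mathbf e=0$ and $\mathbf w=-\eta\mathbf H\mathbf e$. Then $\langle\mathbf e,\mathbf H\mathbf e\rangle=0$, because $\mathbf w\perp\ker\mathbf K$, and so $\mathbf e=\mathbf w=0$.

For an eigenvalue $z\ne1$, eliminating $\mathbf w$ shows that
$$\mathbf T(z):=(z-1)^2\mathbf M+z^2\mathbf K+\eta(z-1)z^\iota\mathbf H$$
has a complex unit null vector $\mathbf e$. Three cases are examined.

*Nonreal $z$.* Let $\hat m,\hat k,\hat h$ be the Rayleigh quotients of $\mathbf M,\mathbf K,\mathbf H$ at $\mathbf e$. The real quadratic $\mathbf e^*\mathbf T(\cdot)\mathbf e$ has roots $z$ and $\bar z$. Hence
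$$|z|^2=\frac{\hat m-\eta\hat h}{\hat m+\hat k}\quad(\iota=0),\qquad|z|^2=\frac{\hat m}{\hat m+\hat k+\eta\hat h}\quad(\iota=1).$$
Since $\hat m\le1\le\hat m+\hat k$ and $\eta\hat h\ge2\tau$, both values are at most $1/(1+2\tau)$.

*Real $z>1$ or $z\le-1/2$.* In the first range, $\mathbf T(z)\succ0$. In the second, $\mathbf T(z)\succeq(z^2-(1+|z|)/8)\mathbf I\succ0$. Neither range contains an eigenvalue.

*Real $z=1-t$ with $0<t\le\tau$.* On unit vectors of $\ker\mathbf K$, the quadratic form of $\mathbf T(z)$ is at most $t^2-2\tau t(1-t)<0$. On unit vectors of $(\ker\mathbf K)^\perp$, the identity $t^2\mathbf M+z^2\mathbf K=t^2(\mathbf M+\mathbf K)+(1-2t)\mathbf K$ shows that the form is at least
$$\phi(t):=t^2+(1-2t)b-2\kappa\tau t .$$
The function $\phi$ decreases on $[0,\tau]$, and
$$\phi(\tau)=b\big[1-2s(1-s)-(1-s)^2\big]=bs^2>0 .$$
Thus the symmetric matrix $\mathbf T(z)$ is negative definite on a subspace of dimension $d$ and positive definite on one of dimension $(N-1)d$. By the Courant–Fischer theorem, it is nonsingular.

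The spectral radius is therefore at most
$$\max\{\tfrac12,\ 1-\tau,\ (1+2\tau)^{-1/2}\}\le1-\tau+\tfrac32\tau^2\le1-s+3s^2 .\qquad∎$$

### Proof of Theorem 6

Let $\bar x_k$ be the average of the local iterates, and define
$$G_k:=f(\bar x_k)-f(x_*),\qquad C_k:=\frac1N\|\boldsymbol\Pi\mathbf e_k\|^2,\qquad\bar g_k:=\frac1N\sum_n\nabla f_n(x_k^{(n)}).$$
Averaging the rows of (3) gives $\bar x_{k+1}=\bar x_k-\eta(\bar g_k+\bar\xi_k)$, where $\bar\xi_k$ has mean zero and $\mathbb E_k\|\bar\xi_k\|^2\le\sigma^2/N$.

The first step is the standard descent estimate for the average iterate (see, e.g., [16]). Apply strong convexity between $x_k^{(n)}$ and $x_*$, and smoothness between $x_k^{(n)}$ and $\bar x_k$. This gives
$$\langle\bar g_k,\bar x_k-x_*\rangle\ge G_k+\tfrac\mu2\|\bar x_k-x_*\|^2-\tfrac L2C_k .$$
Moreover, $\|\bar g_k\|^2\le2L^2C_k+2\|\nabla f(\bar x_k)\|^2\le2L^2C_k+4LG_k$. Since $\eta L\le1/8$,
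$$\mathbb E_k\|\bar x_{k+1}-x_*\|^2\le(1-\eta\mu)\|\bar x_k-x_*\|^2-\eta G_k+2\eta LC_k+\frac{\eta^2\sigma^2}N .$$

For $\eta\le\eta_\circ$, one has $r(\eta)=\eta\mu$. Lemmata 8(iii) and 2(iii) then give
$$\frac{\mathbb E_kV_{k+1}}N\le\theta\frac{V_k}N-\frac{C_k}{20\chi}+3\eta^2\sigma^2 .$$
Hence $U_k:=\|\bar x_k-x_*\|^2+60\eta L\chi V_k/N$ satisfies
$$\mathbb E_kU_{k+1}\le\theta U_k-\eta(G_k+LC_k)+\frac{\eta^2\sigma^2}N+180\eta^3L\chi\sigma^2 .\tag{18}$$

By smoothness, $\frac1N\sum_nf(x_k^{(n)})-f(x_*)\le G_k+LC_k$. Multiply (18) by $\theta^{T-1-k}$, take expectations, sum over $k<T$, and use the convexity of $f$:
$$\frac1N\sum_n\mathbb Ef(\hat x^{(n)})-f(x_*)\le\frac{\theta^TU_0}{\eta\sum_{k<T}\theta^k}+\frac{\eta\sigma^2}N+180\eta^2L\chi\sigma^2 .$$
By (15) and Lemma 8(i), $U_0\le9\chi R^2$. Also, $\eta\sum_{k<T}\theta^k=100(1-\theta^T)/\mu\ge50/\mu$. This proves the first claim. The second follows by choosing
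$$\eta=\min\Big\{\eta_\circ,\ \frac{N\varepsilon}{3\sigma^2},\ \sqrt{\frac{\varepsilon}{540L\chi\sigma^2}}\Big\},\qquad T=\Big\lceil\frac{100}{\eta\mu}\ln\frac{3\chi\mu R^2}\varepsilon\Big\rceil .\qquad∎$$

### Proof of Proposition 7

**(i)** By Lemma 8(ii), $\mathcal E_k$ does not increase within a stage. Between stages, both $\mathbf y$ and $\eta$ are halved. Hence $\mathbf w$ is halved, and again the energy does not increase.

Let $i$ be the first stage with $\eta_i\le\sqrt{b/(\mu L)}$. By (15) and $\eta_0=2^i\eta_i$, the energy at the start of this stage is at most $4^iNR^2$. During the stage, $r=2^{-i}/(8\kappa)$. By (14), the energy at its end is at most $\frac{97}{95}\cdot\frac\varepsilon3NR^2$. From then on, $\|\mathbf e_k\|^2\le2\mathcal E_k\le\varepsilon NR^2$.

Finally, $2^i\le\max\{1,(\kappa b)^{-1/2}\}$, and $b\ge1/(2\chi)$. Summing the lengths of stages $0,\dots,i$ gives the stated $k_0$.

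**(ii)** Attach three unweighted paths of $\ell$ nodes each to a central node, and let $\mathbf W=\mathbf I-(\boldsymbol\Delta-\mathbf A)/\lambda_1$. Then $\chi\to\infty$ as $\ell\to\infty$.

Deleting the central row and column of the Laplacian leaves three identical blocks. By Cauchy interlacing, their common smallest eigenvalue equals $\lambda_{N-1}$. Let $\mathbf v'$ be a corresponding eigenvector of one block. Define $\mathbf v$ as $\mathbf v'$ on the first path, $-\mathbf v'$ on the second, and zero elsewhere. Then $\mathbf v$ is an eigenvector of the Laplacian for $\lambda_{N-1}$.

Set $f_n(x)=v_nx$ on the first two paths and $f_n(x)=Lx^2/2$ at all other nodes, and let $x_0=0$. The average loss is $(L/3)$-strongly convex, and $x_*=0$. The iterates remain multiples of $\mathbf v$, and their coefficients obey (16) with $h=0$. By (17), some root has modulus at least $\sqrt{1-b}\ge1-1/\chi$, for every $\eta>0$. ∎
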